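# Distributed Average Tracking for Signals Generated by Linear Systems: A Short Proof by Routing the Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the distributed average tracking theorem of Zhao, Liu, Li and Duan. The theorem concerns $N$ signals with common stabilizable linear dynamics and unknown continuous inputs of norm at most $f_0$. Their average is tracked by an edge-based filter on a connected undirected graph, with a Riccati feedback gain, synchronized clocks and zero initial internal states. We route the differences of the inputs along paths, so that each edge only has to dominate the load it carries. This proves the theorem with its stated nonlinear coupling strength $f_0(N-1)$, and shows that $f_0N/2$ is already enough. The same computation gives ultimate boundedness for the adaptive filter. Finally, an example shows that a smaller residual set claimed for the adaptive filter need not attract the error.

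## 1 Introduction

Distributed average tracking is a basic problem in the cooperative control of multi-agent systems. Each agent observes one time-varying signal, communicates only with its neighbors, and has to follow the mean of all the signals. Applications to sensor fusion and formation control are surveyed in [1].

Linear algorithms for this problem were introduced in [2] and [3]. In [4], exact tracking of signals with bounded derivatives was obtained by placing a signum function on each edge. Then, in [5] and [6], signals with general linear dynamics were treated by combining the Riccati gain of [7], [8] with a shrinking boundary layer [9]. The main result there is [6, Theorem 1], which asserts asymptotic tracking for coupling strengths $c_1\ge 1/(2\lambda_2)$ and $c_2\ge f_0(N-1)$, where $\lambda_2$ is the algebraic connectivity.

The proofs of this theorem known to us are those of [5] and [6], and they follow one plan. Tracking is reduced to consensus, a Lyapunov function is differentiated along a projected Kronecker-product system, and the input term is bounded through a chain of estimates over all pairs of agents. In [6], this chain leads to the stronger requirement $c_2\ge f_0(N-1)\sqrt N$. In [5], the stated constant is reached by applying the bound $f_0$ to the stacked input vector, a step that has to be repaired by estimating node by node.

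The chain is needed because the inputs act on nodes, whereas the feedback acts on edges. Motivated by this observation, we move the inputs onto the edges before making any estimate. The ingredients have precedents. Choosing a path for every pair of nodes is a standard device for eigenvalue bounds [10] and for synchronization [11]. Bounded edge flows describe the dual of the total variation norm in [12]. In [13], reference signals are transferred to the edges by a pseudoinverse built from the incidence matrix. In [14], sufficient gains for signum coupling are expressed through sparsest cuts. What is used here is an explicit flow whose bound follows by counting paths.

The contributions are three-fold. First, [6, Theorem 1] is proved with its stated constants by summing one elementary inequality over the edges. Second, the same proof lowers the bound on $c_2$ to at most $f_0N/2$, and gives the best possible bound on trees and complete graphs when the input matrix is nonzero. Third, the ultimate boundedness in part (1) of the adaptive result [6, Theorem 2] follows in a few more lines, while part (2) of that result is shown to be false as stated.

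*Notations*: $\|\cdot\|$ is the Euclidean norm. For a symmetric matrix $P$, the extreme eigenvalues are $\lambda_{\min}(P)$ and $\lambda_{\max}(P)$, and $P>0$ means that $P$ is positive definite. For real $a$, let $\mathrm{sig}^{1/2}(a)=\mathrm{sign}(a)|a|^{1/2}$. Statement and equation numbers of [6] refer to its arXiv version.

## 2 Preliminaries

### 2.1 Graph Theory

Let $\mathcal G$ be a simple graph on the nodes $1,\dots,N$, where $N\ge2$, with neighbor sets $\mathcal N_i$ and Laplacian $L$. Let $\lambda_2$ be the smallest nonzero eigenvalue of $L$.

**Assumption 1.** $\mathcal G$ is a connected undirected graph.

We abbreviate $\sum_{i}\sum_{j\in\mathcal N_i}$ to $\sum_{i\sim j}$. This sum has $m=\sum_i|\mathcal N_i|$ terms, two for each edge. A *flow* is a family of vectors $w_{ij}$, $j\in\mathcal N_i$, with $w_{ji}=-w_{ij}$. Pairing $(i,j)$ with $(j,i)$ gives, for any flow and any vectors $y_i$,

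$$
\sum_{i\sim j}w_{ij}=0,\qquad 2\sum_{i\sim j}y_i^Tw_{ij}=\sum_{i\sim j}(y_i-y_j)^Tw_{ij}. \tag{1}
$$

We also use the Rayleigh inequality for $\lambda_2$.

**Lemma 1.** Under Assumption 1, if $\sum_i y_i=0$, then
$$\sum_i\|y_i\|^2\le\frac1{2\lambda_2}\sum_{i\sim j}\|y_i-y_j\|^2 .$$

**Proof:** It suffices to treat one coordinate. Then $\sum_{i\sim j}(y_i-y_j)^2=2y^TLy$, so by connectedness $\ker L$ consists of the constant vectors. Since $y$ is orthogonal to them, $y^TLy\ge\lambda_2y^Ty$. ∎

## 3 Distributed average tracking with static coupling strengths

Consider reference signals $r_i(t)\in\mathbb R^n$ satisfying

$$
\dot r_i=Ar_i+Bf_i,\qquad \|f_i(t)\|\le f_0,\qquad i=1,\dots,N, \tag{2}
$$

with continuous inputs $f_i(t)\in\mathbb R^p$ and $f_0>0$. Write $\bar r=\frac1N\sum_i r_i$ and $\bar f=\frac1N\sum_i f_i$.

**Assumption 2.** The pair $(A,B)$ is stabilizable.

The filter of [6] is

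$$
\begin{aligned}
&\dot s_i=As_i+Bu_i,\qquad x_i=s_i+r_i,\\
&u_i=\sum_{j\in\mathcal N_i}\big[c_1z_{ij}+c_2h(z_{ij})\big],\qquad z_{ij}=K(x_i-x_j),
\end{aligned}\tag{3}
$$

where

$$
h(\omega)=\frac{\omega}{\|\omega\|+\sigma},\qquad \sigma=\varepsilon e^{-\varphi t_i},\qquad \varepsilon,\varphi>0, \tag{4}
$$

and $t_i$ is the local time of agent $i$. As in [6], the filter starts at a time $t_0$ from which the clocks agree, that is, $t_i=t+\eta$ for a common constant $\eta$. Hence all agents use the same $\sigma$, and $\dot\sigma=-\varphi\sigma$. The function $h$ is odd and satisfies

$$
\omega^Th(\omega)=\frac{\|\omega\|^2}{\|\omega\|+\sigma}\ge\|\omega\|-\sigma. \tag{5}
$$

The objective is to show that the tracking errors $\xi_i=x_i-\bar r$ tend to zero.

**Remark 1.** Any device that synchronizes the clocks in this sense may be used. The one in [6, Eq. (4)] is printed with a repelling sign, and should read $\dot t_i=1+\sum_{j\in\mathcal N_i}\mathrm{sig}^{1/2}(t_j-t_i)$. With this sign, (1) shows that the mean $\bar t$ of the clocks has unit rate. By (1) and Lemma 1, $U=\sum_i(t_i-\bar t)^2$ satisfies $\dot U=-\sum_{i\sim j}|t_i-t_j|^{3/2}\le-(2\lambda_2U)^{3/4}$. So $U$ vanishes from a finite time on.

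The following lemma puts the inputs on the edges.

**Lemma 2.** Under Assumption 1, at each time there is a flow $g_{ij}$ such that

$$
\sum_{j\in\mathcal N_i}g_{ij}=f_i-\bar f,\qquad \|g_{ij}\|\le f_0(N-1). \tag{6}
$$

**Proof:** Start from the zero flow. For each pair $k<l$, send the vector $(f_k-f_l)/N$ along a simple path from $k$ to $l$. That is, at each step $i\to j$ of the path, add this vector to $g_{ij}$ and subtract it from $g_{ji}$. A path contributes to the net outflow only at its two ends, so the net outflow at $i$ is $\sum_l(f_i-f_l)/N=f_i-\bar f$. Each edge carries at most $N(N-1)/2$ vectors, each of norm at most $2f_0/N$. ∎

**Algorithm 1** ([6])**:**

1. Synchronize the clocks by time $t_0$.
2. For some $Q>0$, take a solution $P>0$ of
$$PA+A^TP-PBB^TP+Q=0, \tag{7}$$
and set $K=-B^TP$.
3. Take $c_1\ge 1/(2\lambda_2)$.
4. Take $c_2\ge f_0(N-1)$.

Step 2 is possible because (7) has a solution $P>0$ whenever $(A,B)$ is stabilizable and $Q>0$ [15, Ch. 13]. Put $\gamma=\lambda_{\min}(Q)/\lambda_{\max}(P)$.

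**Theorem 1.** Let Assumptions 1 and 2 hold, and let the filter (3) be designed by Algorithm 1. Suppose that $s_i(t_0)=0$ for all $i$, as in [6], or merely that $\sum_is_i(t_0)=0$. Then $x_i(t)-\bar r(t)\to0$ exponentially for every $i$.

**Proof:** By (2), (3) and (6),

$$
\dot\xi_i=A\xi_i+B\sum_{j\in\mathcal N_i}w_{ij}, \tag{8}
$$

where $w_{ij}=c_1z_{ij}+c_2h(z_{ij})+g_{ij}$ is a flow. By (1), the sum $\sum_i\xi_i=\sum_is_i$ solves $\dot v=Av$. It vanishes at $t_0$, and hence at all later times.

Let $V_1=\sum_i\xi_i^TP\xi_i$. We have $PA+A^TP=K^TK-Q$, $PB=-K^T$ and $z_{ij}=K\xi_i-K\xi_j$. Thus (1) and Lemma 1, with $y_i=K\xi_i$, give

$$
\begin{aligned}
\dot V_1&=-\sum_i\xi_i^TQ\xi_i+\sum_i\|K\xi_i\|^2-\sum_{i\sim j}z_{ij}^Tw_{ij}\\
&\le-\gamma V_1+\sum_{i\sim j}\Big(\frac{\|z_{ij}\|^2}{2\lambda_2}-z_{ij}^Tw_{ij}\Big).
\end{aligned}\tag{9}
$$

On each edge, (5) and $\|g_{ij}\|\le c_2$ give

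$$
z_{ij}^Tw_{ij}\ \ge\ c_1\|z_{ij}\|^2+c_2(\|z_{ij}\|-\sigma)-c_2\|z_{ij}\|\ \ge\ \frac{\|z_{ij}\|^2}{2\lambda_2}-c_2\sigma. \tag{10}
$$

Therefore $\dot V_1\le-\gamma V_1+mc_2\sigma$. For any $0<\kappa<\min\{\gamma,\varphi\}$, the function $W=V_1+mc_2\sigma/(\varphi-\kappa)$ then satisfies $\dot W\le-\kappa W$, and so

$$
\lambda_{\min}(P)\sum_i\|\xi_i(t)\|^2\le W(t_0)e^{-\kappa(t-t_0)}.
$$

The right-hand side of (3) is continuous in time and locally Lipschitz in the states, so this bound also shows that the solution exists for all $t\ge t_0$. ∎

**Remark 2.** The conserved sum, the function $V_1$ and the boundary layer estimate (5) are taken from [5], [6]. The simplification comes from (8), where feedback and inputs form a single flow. The derivative of $V_1$ then has no separate input term, and the all-pairs estimate [6, Eq. (15)], in which the factor $\sqrt N$ is lost, disappears. The proof also needs no reduction to consensus, projected Kronecker-product system or case analysis of a convolution integral.

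**Remark 3.** The two variants in [6, Remarks 3 and 4] follow as well. First, subtracting $e^{A(t-t_0)}\frac1N\sum_ks_k(t_0)$ from every $s_i$ turns any solution of (3) into one with zero initial sum. Hence no initial condition is needed when $A$ is Hurwitz. Second, if $\varphi=0$, then no clocks are needed, and (9) and (10) give $\limsup_{t\to\infty}V_1\le mc_2\varepsilon/\gamma$.

Counting the paths more carefully improves step 4. Fix one simple path for each pair of nodes, and let $b$ be the largest number of these paths that share an edge.

**Corollary 1.**

1. Theorem 1 remains true when step 4 is replaced by $c_2\ge 2bf_0/N$. In particular, $c_2\ge f_0N/2$ suffices on every connected graph.
2. Let $B\ne0$, and let $\mathcal G$ be a tree, or a complete graph with single edges as paths. If $0\le c_2<2bf_0/N$, then tracking fails for some constant inputs of norm $f_0$.

**Proof:** The flow of Lemma 2 satisfies $\|g_{ij}\|\le2bf_0/N$, and step 4 was used only to ensure $\|g_{ij}\|\le c_2$. If all paths are chosen in one spanning tree, then an edge that splits the tree into parts of sizes $k$ and $N-k$ lies on exactly $k(N-k)\le N^2/4$ paths. This proves part 1.

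For part 2, let $S$ be one side of a busiest edge of the tree, or a single node of the complete graph. If $\ell$ edges leave $S$, then $|S|(N-|S|)=\ell b$ in both cases. Choose $q$ with $\|B^Tq\|=1$. Put $f_i=f_0B^Tq$ on $S$ and $f_i=-f_0B^Tq$ elsewhere, so that $\sum_{i\in S}(f_i-\bar f)=(2\ell bf_0/N)B^Tq$. The couplings inside $S$ cancel and $\|h\|\le1$, so

$$
\frac{d}{dt}\sum_{i\in S}q^T\xi_i\ \ge\ \ell\Big(\frac{2bf_0}{N}-c_2\Big)-O\big(\max_i\|\xi_i\|\big).
$$

If all $\xi_i$ tended to zero, then $\sum_{i\in S}q^T\xi_i$ would tend to infinity, a contradiction. ∎

On trees and complete graphs, $2b/N$ is the reciprocal of the minimum density, which appears in the sufficient condition of [14] for signum coupling.

## 4 Distributed average tracking with adaptive coupling strengths

Algorithm 1 needs the global quantities $\lambda_2$, $N$ and $f_0$. To avoid them, the adaptive closed loop of [6, Eqs. (28), (29)] replaces $u_i$ in (3) by

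$$
u_i=\sum_{j\in\mathcal N_i}\big[\alpha_{ij}z_{ij}+\beta_{ij}h(z_{ij})\big], \tag{11}
$$

with the adaptive laws

$$
\dot\alpha_{ij}=\mu\big[\|z_{ij}\|^2-\vartheta\alpha_{ij}\big],\qquad
\dot\beta_{ij}=\nu\big[z_{ij}^Th(z_{ij})-\chi\beta_{ij}\big]. \tag{12}
$$

**Algorithm 2:** Carry out steps 1 and 2 of Algorithm 1, choose any $\mu,\nu,\vartheta,\chi>0$, and set $\alpha_{ij}(t_0)=\beta_{ij}(t_0)=0$.

For the analysis, fix $\bar\alpha\ge1/(2\lambda_2)$ and $\bar\beta\ge f_0(N-1)$. Following [6], put $\tilde\alpha_{ij}=\alpha_{ij}-\bar\alpha$, $\tilde\beta_{ij}=\beta_{ij}-\bar\beta$, and

$$
V_2=V_1+\sum_{i\sim j}\Big(\frac{\tilde\alpha_{ij}^2}{2\mu}+\frac{\tilde\beta_{ij}^2}{2\nu}\Big),\qquad
C=\frac m2\big(\vartheta\bar\alpha^2+\chi\bar\beta^2\big).
$$

**Theorem 2.** Let Assumptions 1 and 2 hold, let (11) and (12) be designed by Algorithm 2, and suppose that $\sum_is_i(t_0)=0$. If $0<\delta\le\min\{\gamma,\mu\vartheta,\nu\chi\}$ and $0<\kappa<\min\{\delta,\varphi\}$, then for all $t\ge t_0$,

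$$
V_2(t)\le\frac C\delta+\Big(V_2(t_0)+\frac{m\bar\beta\sigma(t_0)}{\delta-\kappa}\Big)e^{-\kappa(t-t_0)}. \tag{13}
$$

Thus the tracking errors and the gains are uniformly ultimately bounded, and their distance from the set $\{V_2<C/\delta\}$ tends to zero exponentially.

**Proof:** The gains on $(i,j)$ and on $(j,i)$ solve the same linear equations with the same initial values, so they are equal. Hence $w_{ij}=\alpha_{ij}z_{ij}+\beta_{ij}h(z_{ij})+g_{ij}$ is a flow, and (8) and (9) hold as before. Applying (10) with $\bar\alpha,\bar\beta$ in place of $c_1,c_2$ gives

$$
z_{ij}^Tw_{ij}\ge\frac{\|z_{ij}\|^2}{2\lambda_2}-\bar\beta\sigma+\tilde\alpha_{ij}\|z_{ij}\|^2+\tilde\beta_{ij}z_{ij}^Th(z_{ij}).
$$

In $\dot V_2$, the last two terms are cancelled by (12). Since $2\tilde\alpha_{ij}\alpha_{ij}\ge\tilde\alpha_{ij}^2-\bar\alpha^2$, and likewise for $\beta_{ij}$, we obtain

$$
\begin{aligned}
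\dot V_2&\le-\gamma V_1+m\bar\beta\sigma-\sum_{i\sim j}\big(\vartheta\tilde\alpha_{ij}\alpha_{ij}+\chi\tilde\beta_{ij}\beta_{ij}\big)\\
&\le-\delta V_2+C+m\bar\beta\sigma(t_0)e^{-\kappa(t-t_0)}.
\end{aligned}
$$

Multiplying by $e^{\delta(t-t_0)}$ and integrating gives (13), which also excludes finite escape. ∎

**Remark 4.** Theorem 2 is part (1) of [6, Theorem 2]. Let $\xi$ be the stacked tracking error. Part (2) of that theorem asserts that, if $\varrho=\max\{\mu\vartheta,\nu\chi\}<\gamma$, then $\xi$ converges to the set

$$
\Omega_2=\Big\{\xi:\ \|\xi\|^2\le\frac{C}{\lambda_{\min}(P)(\gamma-\varrho)}\Big\}.
$$

We do not prove this assertion, because it fails in the example below. The gains leak away while the inputs are quiet, and the error grows again when the inputs return. Bursting is a familiar effect in adaptive systems; see, for example, [16].

## 5 An example

Take two agents joined by an edge, with $A=-1$, $B=1$, $Q=3$ and $f_0=1$. Then $P=1$, $K=-1$, $\gamma=3$ and $\lambda_2=2$. Choose $\bar\alpha=1/4$, $\bar\beta=1$ and $\mu=\nu=\vartheta=\chi=1/100$. Then $\varrho=10^{-4}<\gamma$, and $\|\xi\|^2<0.004$ on $\Omega_2$.

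Start all states at zero at $t_0=0$. Let $f_1=-f_2=f$, where $f$ is continuous with values in $[0,1]$, equals $1$ on the intervals $[k^2,k^2+1]$, and vanishes outside the intervals $[k^2-1,k^2+2]$, for $k=2,3,\dots$.

Write $\alpha=\alpha_{12}$ and $\beta=\beta_{12}$, which are nonnegative by (12). The difference $d=x_1-x_2$ satisfies $\|\xi\|^2=d^2/2$ and

$$
\dot d=-d-2\alpha d-2\beta h(d)+2f. \tag{14}
$$

This equation has the form $\dot d=-a(t)d+2f$ with $a(t)\ge1$. Hence $0\le d\le2$ and $\dot d\le-d+2f$. By (12), $\dot\alpha+\dot\beta\le-\varrho(\alpha+\beta)+3\mu d$. Since $4\varrho\le1$, the function $Y=\alpha+\beta+4\mu d$ satisfies

$$
\dot Y\le-\varrho Y+8\mu f .
$$

Each pulse of $f$ has integral at most $3$, and the gaps between pulses tend to infinity. Thus $\limsup_{t\to\infty}Y\le24\mu<1/4$, and eventually $2\alpha d+2\beta h(d)\le4(\alpha+\beta)\le1$.

For all large $k$, (14) therefore gives $\dot d\ge1-d$ on $[k^2,k^2+1]$. It follows that

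$$
\|\xi(k^2+1)\|^2\ge\tfrac12(1-e^{-1})^2>0.19 .
$$

So $\xi$ does not converge to $\Omega_2$.

## 6 Conclusions

In this paper, the tracking theorem of [6] has been proved by writing the reference inputs as a bounded flow and comparing this flow with the feedback on each edge. Under the same hypotheses on the graph, the dynamics, the clocks and the initial states, the argument gives a smaller sufficient coupling strength and the ultimate boundedness of the adaptive filter. It relies on the antisymmetry of the edge terms, and we leave open whether an equally short argument exists for directed graphs.
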